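\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Consistency of $k$-means++}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of K{\l}opotek's theorem that the expected cost of $k$-means++ on a growing sample converges almost surely to its expected cost on the population, so that the approximation guarantee for samples passes to the population. The proof is an induction over the centres, based on one convergence lemma that we prove in full. It needs only a finite second moment, in place of a finite moment of order $2(k+1)$.
\end{abstract}

\section{Introduction}

When a data set is too large to be clustered whole, one clusters a sample and hopes that a large sample behaves like the population. In $k$-means clustering, centres $M=(\mu_1,\dots,\mu_k)$ for data $x_1,\dots,x_m\in\R^n$ are judged by the cost
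\[
\Phi(M)=\sum_{i=1}^m\min_{1\le j\le k}\|x_i-\mu_j\|^2 .
\]
Minimising $\Phi$ is NP-hard, and in practice the centres are often seeded by $k$-means++ \cite{AV}. Its first centre is a uniformly random data point. Each later centre is a data point drawn with probability proportional to its squared distance from the nearest earlier centre. As in \cite{Klo}, the name $k$-means++ refers here to this seeding alone.

K{\l}opotek's theorem \cite{Klo} says that the expected cost per data point converges, as $m\to\infty$, to the expected cost of the same procedure run on the population. The apparent difficulty is that $k$-means++ favours remote points. The joint density of its centres is a product of unbounded ratios, whose denominators depend on the sample.

We avoid this density by averaging out one centre at a time, starting from the last. This works because \emph{the final cost is at most the cost of the first centre alone, and the first centre is drawn without bias}. However far away the later centres fall, each step therefore integrates a bounded function against a single squared distance.

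\section{Previous work}

The guarantee for finite data sets is due to Arthur and Vassilvitskii.

\begin{theorem}[\cite{AV}]\label{thm:AV}
Let $M$ be drawn by $k$-means++ from points $x_1,\dots,x_m$, at least $k$ of which are distinct. Then for every $A\in(\R^n)^k$,
\[
\mathbb{E}\,\Phi(M)\le 8(\ln k+2)\,\Phi(A).
\]
\end{theorem}

Repeated points are harmless, since both sides are continuous in the data as long as $k$ of the points are distinct (cf.\ \cite[Lemma 3.1]{Red}). The factor was lowered in \cite{MRS,KN}, and Reddy \cite{Red} determined its best value, which is at most $2\ln k+4$. Like \cite{Klo}, we use Theorem~\ref{thm:AV} only as the inequality to be carried to the limit. It plays no part in the proof of convergence.

The classical consistency theorem of Pollard \cite{Pol} concerns exact minimisers of $\Phi$. K{\l}opotek \cite{Klo} adapted its method to $k$-means++, assuming a finite moment of order $2(k+1)$ and many more than $k$ disjoint balls of positive mass. His argument (we refer throughout to the arXiv version) is the only earlier one that we know of. It confines the centres to balls of recursively chosen radii, compares the denominators with the optimal $j$-means costs of the sample and the population, brackets the integrand over a finite net, and then truncates the data variable. The proof below needs no truncation, no uniform law of large numbers and no convergence of optimal costs.

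Our two tools are known in other settings. The lemma is a special case of the dominated convergence theorem for varying measures; see Serfozo \cite{Ser} and Feinberg, Kasyanov and Liang \cite{FKL}. We prove it directly. Carrying convergence backwards through a recursion of conditional expectations is a standard device in dynamic programming; see Langen \cite{Lan}. What we add is the observation that the first centre supplies all the domination needed to apply them to $k$-means++.

\section{Behaviour of $k$-means++ in the limit}

\subsection{Notation and assumptions}

For a tuple $M=(\mu_1,\dots,\mu_j)$ of points and a probability distribution $Q$ on $\R^n$, put
\[
D(x,M)=\min_{i\le j}\|x-\mu_i\|,\qquad J(M,Q)=\int D(x,M)^2\,Q(dx).
\]
The function $D$ is jointly continuous, and
\begin{equation}\label{eq:first}
D(x,M)^2\le\|x-\mu_1\|^2\le 2\|x\|^2+2\|\mu_1\|^2 .
\end{equation}
Run on $Q$, the algorithm draws $\mu_1$ from $Q$. Given the tuple $M$ of the first $j<k$ centres, it draws the next one from the distribution $D(x,M)^2\,Q(dx)/J(M,Q)$. This makes sense if $Q$ has a finite second moment and at least $k$ points in its support, because then $0<J(M,Q)<\infty$ for $j<k$. We write $E(Q)$ for the expectation of $J(M,Q)$ over the resulting $k$-tuple $M$.

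We assume only these two properties of the population $P$. Neither can be dropped: without the first every cost is infinite, and without the second the algorithm cannot draw $k$ centres.

Let $x_1,x_2,\dots$ be independent with distribution $P$, and let $P_m=\frac1m\sum_{i\le m}\delta_{x_i}$. A \emph{cube of level $N$}, for $N=1,2,\dots$, is a set $2^{-N}(z+[0,1)^n)$ with $z\in\mathbb{Z}^n$. There are countably many cubes, so by the strong law of large numbers, almost surely
\begin{equation}\label{eq:lln}
P_m(C)\to P(C)\ \text{ for every cube }C,\qquad
\int\|x\|^2\,dP_m\to\int\|x\|^2\,dP .
\end{equation}
We fix a sample with this property; the rest of the argument is deterministic. Some $k$ disjoint cubes have positive $P$-mass, so $E(P_m)$ is defined for all large $m$, and we consider only such $m$.

\subsection{Main result}

\begin{theorem}\label{thm:main}
If $P$ has a finite second moment and at least $k$ points in its support, then $E(P_m)\to E(P)$ almost surely. Consequently,
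\[
E(P)\le 8(\ln k+2)\inf_{A\in(\R^n)^k}J(A,P).
\]
\end{theorem}

We pass to the limit in integrals by means of the following fact.

\begin{lemma}
Assume \eqref{eq:lln}. Let $f_m,f$ be Borel functions on $\R^n$ such that $f_m(y_m)\to f(y)$ whenever $y_m\to y$, and $|f_m(x)|\le c\,(1+\|x\|^2)$ for a constant $c$ and all $m,x$. Then $\int f_m\,dP_m\to\int f\,dP$.
\end{lemma}

\begin{proof}
Put $h_m=f_m+c\,(1+\|x\|^2)\ge0$ and $h=f+c\,(1+\|x\|^2)$. Let $g_N$ be the step function whose value on each cube $C$ of level $N$ is
\[
g_N(C)=\inf\{h_m(y): m\ge N,\ y\in C\}.
\]
The cubes are nested, so $0\le g_N\le g_{N+1}\le h$. Moreover $g_N(x)\to h(x)$ for every $x$. Otherwise we could choose $y_m\to x$ with $h_m(y_m)$ bounded away from $h(x)$ along a subsequence, contrary to the hypothesis. By Fatou's lemma for series and \eqref{eq:lln},
\[
\liminf_m\int h_m\,dP_m\ \ge\ \liminf_m\sum_{C\text{ of level }N}g_N(C)\,P_m(C)\ \ge\ \int g_N\,dP .
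\]
As $N\to\infty$, the right side tends to $\int h\,dP$ by monotone convergence. Subtracting the integrals of $c\,(1+\|x\|^2)$, which converge by \eqref{eq:lln}, we get $\liminf_m\int f_m\,dP_m\ge\int f\,dP$. The same argument applies to $-f_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V_j(M,Q)$ be the expected final cost of the algorithm on $Q$ when it is continued from a $j$-tuple $M$. That is, $V_k(M,Q)=J(M,Q)$ and, for $1\le j<k$,
\begin{equation}\label{eq:rec}
V_j(M,Q)=\frac{\int V_{j+1}((M,x),Q)\,D(x,M)^2\,Q(dx)}{J(M,Q)},
\end{equation}
where $(M,x)$ is $M$ with $x$ appended. These functions are Borel in $M$ by Tonelli's theorem, and $E(Q)=\int V_1(x,Q)\,Q(dx)$.

There is a constant $c$ such that, for all $j$, $m$ and $M$,
\begin{equation}\label{eq:bound}
0\le V_j(M,P_m)\le c\,(1+\|\mu_1\|^2).
\end{equation}
For $j=k$ this follows from \eqref{eq:first}, since the second moments of the $P_m$ are bounded. It passes from $j+1$ to $j$ because \eqref{eq:rec} is an average over tuples with the same first centre.

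We claim that, for $j=k,k-1,\dots,1$,
\begin{equation}\label{eq:claim}
V_j(M_m,P_m)\to V_j(M,P)\quad\text{whenever }M_m\to M\text{ in }(\R^n)^j .
\end{equation}
Let $M_m\to M$ be tuples of any length $j\le k$. Their first centres are bounded, so by \eqref{eq:first} the lemma applies to $f_m(x)=D(x,M_m)^2$ and gives
\begin{equation}\label{eq:cost}
J(M_m,P_m)\to J(M,P).
\end{equation}
For $j=k$ this is the claim. For $j<k$ it shows that the denominator in \eqref{eq:rec} converges to $J(M,P)>0$. The numerator is the $P_m$-integral of
\[
f_m(x)=V_{j+1}((M_m,x),P_m)\,D(x,M_m)^2 .
\]
By \eqref{eq:bound} the first factor is bounded uniformly in $m$ and $x$, so the growth condition of the lemma still holds. Its convergence condition follows from the claim for $j+1$. Hence the numerator converges to that of $V_j(M,P)$, which proves \eqref{eq:claim}.

For $j=1$, statements \eqref{eq:bound} and \eqref{eq:claim} are the hypotheses of the lemma for $f_m=V_1(\cdot,P_m)$. Therefore $E(P_m)\to E(P)$.

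Finally, fix a $k$-tuple $A$. Theorem~\ref{thm:AV}, divided by $m$, says that $E(P_m)\le8(\ln k+2)\,J(A,P_m)$. Let $m\to\infty$, using \eqref{eq:cost}, and take the infimum over $A$.
\end{proof}

The same induction gives the convergence of the centres, which is stated informally in the conclusions of \cite{Klo}. It also shows how centres drawn from a sample perform on the whole population.

\begin{corollary}
Let $T_m$ and $T$ be the distributions of the $k$-tuple drawn by $k$-means++ from $P_m$ and from $P$. Under the assumptions of Theorem~\ref{thm:main}, almost surely $T_m\to T$ weakly and $\int J(M,P)\,T_m(dM)\to E(P)$.
\end{corollary}

\begin{proof}
Start the recursion \eqref{eq:rec} from $V_k(M,Q)=\varphi(M)$, where $\varphi$ is any continuous function with $0\le\varphi(M)\le c\,(1+\|\mu_1\|^2)$ for some $c$. Then \eqref{eq:bound} and \eqref{eq:claim} hold for $j=k$, and the induction gives $\int\varphi\,dT_m\to\int\varphi\,dT$. Bounded $\varphi$ yield the first assertion. For the second, take $\varphi=J(\cdot,P)$, which is admissible by \eqref{eq:first} and dominated convergence.
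\end{proof}

\paragraph{Remark.}
The samples enter only through \eqref{eq:lln}, so one may also draw a fresh sample for each $m$. In that model \eqref{eq:lln} holds almost surely if $P$ has a finite fourth moment, and hence under the assumptions of \cite{Klo}. Indeed, the mean $\overline Y_m$ of $m$ independent copies of a variable $Y$ of finite variance satisfies $\sum_m\Pr(|\overline Y_m-\mathbb{E}Y|>\varepsilon)<\infty$ for every $\varepsilon>0$ \cite{HR}. Apply this and the Borel--Cantelli lemma to $\|x\|^2$ and to the indicators of the cubes.

\section{Conclusions}

The consistency of $k$-means++ follows from the ordinary strong law of large numbers and a backward induction dominated by the first centre. Both the expected cost and the distribution of the centres converge, for every population on which the algorithm is defined and has finite cost. The value $8(\ln k+2)$ played no role in the passage to the limit, so the sharper factors of \cite{MRS,KN,Red} hold for populations as well.

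\end{document}
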